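\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of Xu's Finite Sample Bound for\\
Averaged Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model is trained in a single pass over the data, it matters how many
samples the algorithm needs before its asymptotic guarantee applies.
\citet{Xu11} answered this question for averaged stochastic gradient descent
(ASGD) on a stochastic linear equation, with an explicit bound whose leading
term is optimal. The original proof rests on a summation by parts for matrix
products and on a calculus lemma about the learning rate. We prove the same
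bound, with the same hypotheses and constants, by one induction on a scalar
recursion. The induction needs only Bernoulli's inequality, and the whole
proof takes about a page. A few more lines reduce one of the constants and
cover learning rates that the theorem excludes.
\end{abstract}

\section{Introduction}

Many learning problems ask for the parameter $\theta^*$ that minimizes an
expected loss. Stochastic gradient descent (SGD) moves the current parameter
$\theta_{t-1}$ against the gradient of the loss on one new sample, scaled by
a learning rate $\gamma_t$. Averaged SGD (ASGD) runs the same iteration and
reports the mean $\bar\theta_t$ of the first $t$ iterates.
\citet{Ruppert88} and \citet{Polyak92} proved that this mean is
asymptotically efficient when $\gamma_t$ decays slowly enough.

A limit theorem does not say how to choose $\gamma_t$ for a finite data set.
\citet{Xu11} studied the schedule
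\begin{equation}\label{EqSchedule}
\gamma_t=\gamma_0(1+a\gamma_0t)^{-c}
\end{equation}
and bounded the error of ASGD on a linear problem for every $t$, with
explicit dependence on $\gamma_0$, $a$, $c$ and the curvature. Relative to
the optimal leading term, the remainder is $O(t^{-(1-c)})$. This bound is the
main theorem of that paper and the basis of its rule for setting the learning
rate.

Following \citet{Polyak92}, Xu writes the averaged error as a weighted sum of
the noise terms. The difficulty is to bound the weights, which are sums of
matrix products. This takes two lemmas. The first compares consecutive values
of $(\gamma_k^{-1}-\gamma_{k-1}^{-1})\gamma_k^{-1}$, by differentiating one
auxiliary function for $c\le1/2$ and another for $c>1/2$. The second expands
each weight into a double sum, exchanges the summations, passes to fractional
powers of the matrix products, and dominates these by a second family of
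products that can be summed.

We know of no other proof of the bound with its constants and its range of
parameters. \citet{Bach11} treat more general losses by summing the update by
parts and applying Minkowski's inequality. That route needs a separate bound
for the unaveraged iterate, and it leaves a relative remainder of order at
least $t^{-(1-c)/2}$. \citet{Gadat17} improve the order of the remainder
through a spectral analysis of the joint recursion for the iterate and its
average, but do not obtain Xu's explicit constants.

In this paper we replace both lemmas by one short induction. After
subtracting $1/\gamma_j$, a rescaled weight satisfies a scalar recursion
that runs backward in time and is driven by the increments of $1/\gamma_j$.
We compare it with a product of two powers. The ratio of consecutive terms of
this product is controlled by Bernoulli's inequality, for all $c$ at once.
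No matrix products, double sums or auxiliary functions are needed.

The ingredients have precedents. The weights are those of \citet{Polyak92},
and it is known that they obey a recursion; see for example
\citet[Appendix A.2]{Kong26}, who use a recursion and induction for such
weights in proving Wasserstein bounds. Checking a comparison sequence by
induction is a standard way to analyze unaveraged SGD
\citep{Chung54,Nemirovski09}. Our comparison sequence is suggested by the
quantity in Xu's first lemma. What we add is the choice of recursion and
comparison sequence that gives exactly Xu's constant without either lemma.

We write $\|x\|_A^2=x^TAx$, $\Delta_t=\theta_t-\theta^*$ and
$\bar\Delta_t=\bar\theta_t-\theta^*$. The learning rate is always
(\ref{EqSchedule}) with $\gamma_0>0$, $a>0$ and $0\le c\le1$. We abbreviate
\[
s_j=1+a\gamma_0j,\qquad\text{so that}\qquad \gamma_j=\gamma_0s_j^{-c}.
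\]

Section \ref{SecLinear} states the theorem, explains the idea of the proof
and sharpens a constant. Section \ref{SecFast} treats large values of $a$,
and Section \ref{SecConclusion} concludes. The Appendix gives the complete
proof, which uses no result from the papers cited.

\section{Stochastic Linear Equation}\label{SecLinear}

Let $A$ be a symmetric positive definite matrix whose extreme eigenvalues are
$\lambda_0\le\lambda_1$, and let $\theta^*=A^{-1}b$. Starting from a fixed
$\theta_0$, ASGD computes
\begin{equation}\label{EqASGD}
\theta_t=\theta_{t-1}-\gamma_t(A\theta_{t-1}-b+\xi_t),\qquad
\bar\theta_t=\frac1t\sum_{j=1}^t\theta_j .
\end{equation}
The noise satisfies $E(\xi_t\mid\xi_1,\dots,\xi_{t-1})=0$ and
$E(\xi_t\xi_t^T)=S$.

\begin{theorem}[\citealp{Xu11}, Theorem 1]\label{ThmMain}
Suppose that $\gamma_0\lambda_1\le1$ and $(2c-1)a<\lambda_0$, and put
\[
c_0=\frac{ac(1+ac\gamma_0)}{\lambda_0-\max(0,2c-1)a}.
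\]
Then for every $t\ge1$,
\begin{equation}\label{EqMain}
tE\|\bar\Delta_t\|_A^2\le \tr(A^{-1}S)
+\frac{(2c_0+c_0^2)(1+a\gamma_0t)^{c-1}}{c}\,\tr(A^{-1}S)
+\frac{(1+c_0)^2}{\gamma_0^2t}\,\|\Delta_0\|_{A^{-1}}^2 .
\end{equation}
\end{theorem}

For $c=0$ we have $c_0=0$, and we prove (\ref{EqMain}) with the middle term
equal to zero.

The idea is as follows. Along an eigenvector with eigenvalue $\lambda$, the
noise $\xi_j$ enters $t\bar\Delta_t$ with a coefficient $-w_j/\lambda$. If
all the weights $w_j$ were $1$, the noise would contribute exactly the
leading term $\tr(A^{-1}S)$. So we measure the excess, in the form
$e_j=(w_j-1)/\gamma_j$. It satisfies $e_t\le0$ and
\[
e_{j-1}=\Bigl(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Bigr)
+(1-\lambda\gamma_j)e_j .
\]
Each step therefore contracts by a fraction at least $\lambda_0\gamma_j$. We
compare $e_j$ with a sequence of order $s_j^{2c-1}$. A part
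$\max(0,2c-1)a\gamma_j$ of the contraction pays for the change in that
sequence, and the rest absorbs the increment of $1/\gamma_j$. This accounts
for both the hypothesis on $a$ and the denominator of $c_0$.

The outcome is Lemma \ref{LemmaWeights}: $0\le w_j\le1+c_0s_j^{c-1}$. The
matrices $\bar X_j^t$ of \citet{Xu11} have eigenvalues $w_j/\lambda$, so the
lemma also gives the estimate $0\le\bar X_j^t\le(1+c_0)A^{-1}$ used in that
paper for regression and for non-quadratic loss.

The recursion also shows that the mean of the weights is at most $1$, which
improves the theorem.

\begin{corollary}\label{CorSharper}
Theorem \ref{ThmMain} remains true with $c_0+c_0^2$ in place of
$2c_0+c_0^2$.
\end{corollary}
\begin{proof}
Recursion (\ref{EqU}) in the Appendix says that $w_j=1+u_j-u_{j-1}$. Hence
$\sum_{j=1}^tw_j=t+1-u_0\le t$. By Lemma \ref{LemmaWeights},
\[
w_j^2\le w_j(1+c_0s_j^{c-1})\le w_j+(c_0+c_0^2)s_j^{c-1}.
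\]
Use this in place of (\ref{EqSquare}) in the proof of Theorem \ref{ThmMain}.
\end{proof}

\section{Fast Decaying Learning Rate}\label{SecFast}

For $c>1/2$, Theorem \ref{ThmMain} says nothing once
$a\ge\lambda_0/(2c-1)$. This happens for a default choice such as $a=1$ when
$\lambda_0$ is small. For $c<1$, the same recursion handles these schedules
through the concavity of $1/\gamma_t$. The result is not needed for Theorem
\ref{ThmMain}.

\begin{theorem}\label{ThmFast}
Suppose that $\gamma_0\lambda_1\le1$ and $1/2\le c<1$. Then for every $a>0$
and $t\ge1$, the bound (\ref{EqMain}) holds with $c_0$ replaced by
\[
\tilde c_0=(1+a/\lambda_0)^{c/(1-c)}-1 .
\]
\end{theorem}

Together, Theorems \ref{ThmMain} and \ref{ThmFast} give an explicit bound of
the form $\tr(A^{-1}S)+O(t^{-(1-c)})$ for all $a>0$ and $0\le c<1$, provided
that $\gamma_0\lambda_1\le1$.

\section{Conclusion}\label{SecConclusion}

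Xu's bound follows from an exact formula for the error and one backward
induction on the weights in that formula. The argument uses only that the
noise terms are centered and uncorrelated, with covariance $S$. It does rely
on the symmetry of $A$ to separate the coordinates. It would be useful to
have an equally short argument with explicit constants for the non-symmetric
matrices that arise in temporal difference learning.

\appendix
\section{Proofs}

Fix $t\ge1$ and an eigenvalue $\lambda$ of $A$. Define
\begin{equation}\label{EqU}
u_t=1,\qquad u_{j-1}=1+(1-\lambda\gamma_j)u_j\quad(1\le j\le t),
\end{equation}
and let $w_j=\lambda\gamma_ju_j$. Since
$\lambda\gamma_j\le\lambda_1\gamma_0\le1$, we have $u_j\ge1$ and $w_j>0$.

\begin{lemma}\label{LemmaWeights}
Under the hypotheses of Theorem \ref{ThmMain}, $w_j\le1+c_0s_j^{c-1}$ for
$0\le j\le t$.
\end{lemma}

\begin{proof}
Let $p=\max(0,2c-1)$ and $\mu=\lambda_0-pa>0$. We show that $e_j\le v_j$,
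where
\[
e_j=\lambda u_j-\frac1{\gamma_j},\qquad
v_j=\frac{ac\,s_j^{c-1}}{\mu\,\gamma_{j+1}} .
\]
The ratios $r_j=s_{j+1}/s_j=1+a\gamma_0/s_j$ decrease with $j$, and
$\gamma_j/\gamma_{j+1}=r_j^c$. We use Bernoulli's inequality in the form
$(1+x)^q\le1+\max(0,q)x$ for $x\ge0$ and $q\le1$. With $q=c$ and $q=2c-1$ it
gives, for $j\ge1$,
\begin{gather}
\frac1{\gamma_j}-\frac1{\gamma_{j-1}}
=\frac{r_{j-1}^c-1}{\gamma_{j-1}}
\le ac\,s_{j-1}^{c-1}=\mu\gamma_jv_{j-1},\label{EqStep}\\
v_j=r_{j-1}^{c-1}r_j^c\,v_{j-1}\le r_j^{2c-1}v_{j-1}
\le(1+pa\gamma_j)v_{j-1},\label{EqRatio}
\end{gather}
where the last step also uses $\gamma_0/s_j\le\gamma_j$.

Now $e_t=\lambda-1/\gamma_t\le0\le v_t$. If $e_j\le v_j$ for some
$1\le j\le t$, then (\ref{EqU}), (\ref{EqStep}) and (\ref{EqRatio}) give
\[
e_{j-1}=\frac1{\gamma_j}-\frac1{\gamma_{j-1}}+(1-\lambda\gamma_j)e_j
\le\bigl[\mu\gamma_j+(1-\lambda\gamma_j)(1+pa\gamma_j)\bigr]v_{j-1}
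\le v_{j-1},
\]
because $\mu+pa=\lambda_0\le\lambda$. This completes the induction. Finally
$r_j^c\le1+ac\gamma_0$, so
\[
w_j=1+\gamma_je_j\le1+\frac{ac}{\mu}\,r_j^c\,s_j^{c-1}
\le1+c_0s_j^{c-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
In an orthonormal eigenbasis of $A$, both sides of (\ref{EqMain}) are sums
over the coordinates, so it is enough to treat one coordinate. There
$\Delta_j=(1-\lambda\gamma_j)\Delta_{j-1}-\gamma_j\xi_j$, where the scalars
$\xi_j$ are centered and uncorrelated, and their variance $\sigma^2$ is the
corresponding diagonal entry of $S$. This coordinate contributes
$\sigma^2/\lambda$ to $\tr(A^{-1}S)$ and $\Delta_0^2/\lambda$ to
$\|\Delta_0\|_{A^{-1}}^2$.

By (\ref{EqU}), $u_j\Delta_j=(u_{j-1}-1)\Delta_{j-1}-\gamma_ju_j\xi_j$.
Summing over $1\le j\le t$ and using $u_t=1$, we get
$t\bar\Delta_t=(u_0-1)\Delta_0-\lambda^{-1}\sum_{j=1}^tw_j\xi_j$. Hence
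\begin{equation}\label{EqExact}
tE(\lambda\bar\Delta_t^2)
=\frac{\lambda^2(u_0-1)^2}{t}\cdot\frac{\Delta_0^2}{\lambda}
+\Bigl(\frac1t\sum_{j=1}^tw_j^2\Bigr)\frac{\sigma^2}{\lambda}.
\end{equation}
By Lemma \ref{LemmaWeights},
$0\le\lambda(u_0-1)\le w_0/\gamma_0\le(1+c_0)/\gamma_0$, which gives the last
term of (\ref{EqMain}). Since $s_j^{c-1}\le1$, the lemma also gives
\begin{equation}\label{EqSquare}
w_j^2\le1+(2c_0+c_0^2)s_j^{c-1}.
\end{equation}
For $c=0$ this reads $w_j^2\le1$, and we are done. For $c>0$ the other two
terms of (\ref{EqMain}) follow from
\[
\sum_{j=1}^ts_j^{c-1}\le\int_0^t(1+a\gamma_0x)^{c-1}dx
=\frac{s_t^c-1}{ac\gamma_0}
\le\frac{s_t^c-s_t^{c-1}}{ac\gamma_0}
=\frac{t\,s_t^{c-1}}{c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFast}]
The preceding proof uses the hypothesis on $a$ and the value of $c_0$ only
through Lemma \ref{LemmaWeights}. So it suffices to show that
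$w_j\le1+\tilde c_0s_j^{c-1}$.

The function $f(x)=(1+a\gamma_0x)^c/\gamma_0$ is concave on $x\ge0$, and
$f(j)=1/\gamma_j$. We claim that $\lambda u_j\le f(j+u_j)$. For $j=t$ this
holds because $\lambda\le1/\gamma_0$. If it holds for some $j\ge1$, then
\[
\lambda u_{j-1}\le\lambda\gamma_jf(j)+(1-\lambda\gamma_j)f(j+u_j)
\le f\bigl(j+(1-\lambda\gamma_j)u_j\bigr)=f(j-1+u_{j-1}).
\]
Multiplying the claim by $\gamma_j$ and using $\lambda\ge\lambda_0$, we get
$w_j\le(1+\epsilon w_j)^c$ with $\epsilon=as_j^{c-1}/\lambda_0$. If
$w_j\le1$ there is nothing to prove. Otherwise $w_j\le w_j^c(1+\epsilon)^c$,
and so
\[
w_j\le(1+as_j^{c-1}/\lambda_0)^{c/(1-c)}\le1+\tilde c_0s_j^{c-1}.
\]
The last step holds because $c/(1-c)\ge1$, so that
$x\mapsto(1+ax/\lambda_0)^{c/(1-c)}$ is convex and lies below its chord on
$[0,1]$.
\end{proof}

\end{document}
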